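# Projection-Free Online Learning with Time-Varying Constraints: Polylogarithmic Violation and the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints when the domain $\mathcal K\subseteq\mathbb R^d$ is accessed through one linear optimization per round. For general convex losses, the best known guarantees are $O(T^{3/4})$ regret and $O(T^{3/4}\log T)$ cumulative constraint violation (CCV). We improve them in two ways. First, we give a deterministic polynomial-time method with $O(\sqrt{dT\log T})$ regret and $O(d^2\log^2T)$ CCV. If generalized projections are allowed, these bounds become $O(\sqrt T)$ and $O(d\log T)$. Earlier CCV bounds at this regret level were polynomial in $T$ for every $d\ge2$, even with projections. Second, we determine the optimal dimension-free rate. A variant of online Frank-Wolfe attains $O(T^{3/4})$ regret and $O(T^{3/4}\log^{1/4}T)$ CCV, and a lower bound for deterministic methods matches this CCV, including the logarithm. For strongly convex losses, the same variant has $O(T^{2/3})$ regret and reduces the CCV from $O(T^{5/6})$ to the optimal $O(T^{3/4})$.

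## 1 Introduction

Constrained online convex optimization (COCO) is a game of $T\ge2$ rounds on a convex domain $\mathcal K\subseteq\mathbb R^d$. In round $t$, a learner commits to $x_t\in\mathcal K$, and an adversary answers with a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. The benchmark set is $\mathcal X=\{x\in\mathcal K: g_t(x)\le0\text{ for all }t\}$. Performance is measured by the regret and the cumulative constraint violation (CCV),

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u),\qquad Q_T=\sum_{t=1}^Tg_t^+(x_t),$$

where $g_t^+=\max\{g_t,0\}$.

On domains such as trace-norm balls and flow polytopes, minimizing a linear function is much easier than projecting. Projection-free methods therefore access $\mathcal K$ only through a linear optimization oracle (LOO). With one call per round, Wang, Wan, and Zhang (2025) proved $O(T^{3/4})$ regret and $O(T^{3/4}\log T)$ CCV. For strongly convex losses they obtained $O(T^{2/3})$ regret with the larger CCV of $O(T^{5/6})$, and left open whether this deterioration can be avoided.

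Their analysis follows Sinha and Vaze (2024). It weights the constraint by a function of the accumulated violation and applies a worst-case regret bound to the resulting surrogate loss. We instead compare, in each round, what the penalty gains with what it costs the optimizer, and use the surplus to raise later penalties. The total surplus is bounded by the regret budget minus the actual regret, so it is $O(T)$. It also grows multiplicatively with the violations, which forces the violations to be small. We apply this principle to a Frank-Wolfe step and to a Newton step.

**Contributions.**

- For general convex losses, we obtain $O(T^{3/4})$ regret and $O(T^{3/4}\log^{1/4}T)$ CCV with no dependence on $d$, at the per-round cost of online Frank-Wolfe (Theorem 1).
- For strongly convex losses, we obtain $O(T^{2/3})$ regret and $O(T^{3/4})$ CCV, which answers the question above (Theorem 2).
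- With generalized projections, we obtain $O(\sqrt T)$ regret and $O(d\log T)$ CCV (Theorem 3). With one LOO call per round, we obtain $O(\sqrt{dT\log T})$ regret and $O(d^2\log^2T)$ CCV (Theorem 4).
- We prove that the dimension-free CCV bounds of Theorems 1 and 2 are optimal for deterministic methods (Theorem 5).

## 2 Related Work

| Method | Access to $\mathcal K$ | Losses | Regret | CCV |
|---|---|---|---|---|
| Garber and Kretzu (2024) | LOO | cvx | $T^{3/4}\sqrt{\log T}$ | $T^{7/8}$ |
| Sarkar et al. (2026) | LOO | cvx | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ |
| Wang, Wan, and Zhang (2025) | LOO | cvx | $T^{3/4}$ | $T^{3/4}\log T$ |
| **Theorem 1** | LOO | cvx | $T^{3/4}$ | $T^{3/4}\log^{1/4}T$ |
| **Theorem 4** | LOO | cvx | $\sqrt{dT\log T}$ | $d^2\log^2T$ |
| Wang, Wan, and Zhang (2025) | LOO | str-cvx | $T^{2/3}$ | $T^{5/6}$ |
| **Theorem 2** | LOO | str-cvx | $T^{2/3}$ | $T^{3/4}$ |
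| **Theorem 4** | LOO | str-cvx | $d\log^2T$ | $d^2\log^2T$ |
| Sinha and Vaze (2024) | unrestricted | cvx | $\sqrt T$ | $\sqrt T\log T$ |
| Sinha and Vaze (2025) | unrestricted | cvx | $\tilde O(\sqrt{dT}+T^\beta)$ | $\tilde O(dT^{1-\beta})$ |
| Sarkar and Sinha (2026) | unrestricted | cvx | $\sqrt T$ | $\sqrt T$ |
| Balasundaram et al. (2026a), $d=2$ | unrestricted | cvx | $\sqrt T$ | $T^{1/3}$ |
| **Theorem 3** | unrestricted | cvx | $\sqrt T$ | $d\log T$ |

*Table 1: Orders of the guarantees under adversarial constraints, for convex (cvx) and strongly convex (str-cvx) losses.*

### 2.1 Projection-Free Online Convex Optimization

Online Frank-Wolfe (OFW) has $O(T^{3/4})$ regret (Hazan and Kale 2012), and Weibel et al. (2025) give a potential-based analysis of it. Strongly convex losses allow $O(T^{2/3})$ regret (Wan and Zhang 2021; Kretzu and Garber 2021). Garber and Kretzu (2023) implement Newton-type updates with an LOO for exp-concave losses.

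Recent lower bounds show that $T^{3/4}$ is the correct dimension-free regret with one call per round (M. Sinha 2026; Weibel et al. 2026). Aggarwal (2026) studies general call budgets. These results concern regret without time-varying constraints. Our lower bound uses a variant of M. Sinha's path construction as a building block.

### 2.2 Constrained Online Convex Optimization

Early work treated fixed constraints (Mahdavi, Jin, and Yang 2012) and stochastic ones (Yu, Neely, and Wei 2017). For adversarial constraints, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV. They later showed how to reduce the CCV at the price of larger regret (Sinha and Vaze 2025).

Another line analyzes gradient descent with projection onto the intersection of all past constraints (Vaze and Sinha 2025). Its CCV is $O(T^{1/3})$ in the plane (Balasundaram et al. 2026a). Sarkar and Sinha (2026) bound it by $O(\sqrt T)$ in any dimension, and by $O(\log T)$ for strongly convex losses. For general convex losses, this algorithm can incur $\Omega(T^{(d-1)/(2d)})$ CCV (Balasundaram et al. 2026b). We know of no earlier method with $O(\sqrt T)$ regret and polylogarithmic CCV for general convex losses when $d\ge2$.

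Projection-free COCO was studied by Lee, Ho-Nguyen, and Lee (2023) and by Garber and Kretzu (2024). Wang, Wan, and Zhang (2025) and Sarkar et al. (2026) independently reached the exponent $3/4$ for both metrics. The latter also give a randomized method with $O(T^{3/4})$ bounds when all functions are linear.

## 3 Preliminaries

All norms are Euclidean, and $\|x\|_A^2=x^\top Ax$. Given $w$, the LOO returns a point of $\arg\min_{x\in\mathcal K}\langle w,x\rangle$.

**Assumption 1.** The set $\mathcal K$ is compact and convex with diameter at most $D$, and a point $x_0\in\mathcal K$ is given.

**Assumption 2.** The functions $f_t,g_t$ are convex and $G$-Lipschitz on $\mathcal K$, and the observed subgradients have norm at most $G$.

**Assumption 3.** The set $\mathcal X$ is nonempty.

Comparing with a point of $\mathcal X$ is standard. It is also what the analysis of Wang, Wan, and Zhang (2025, Lemma 3) uses.

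**Definition 1.** A function $f$ is $\alpha$-strongly convex if $f(y)\ge f(x)+\langle a,y-x\rangle+\frac\alpha2\|y-x\|^2$ for all $x,y\in\mathcal K$ and $a\in\partial f(x)$. General convex losses correspond to $\alpha=0$.

**Definition 2.** A *one-call method* is a deterministic algorithm that accesses $\mathcal K$ through at most one LOO call before each decision, and always plays in the convex hull of $x_0$ and the replies received so far. Its queries and its other computations are unrestricted.

We normalize $G=D=1$ by replacing $\mathcal K$ with $\mathcal K/D$ and each function $h(x)$ with $h(Dx)/(GD)$. In the original units, our regret and CCV bounds are multiplied by $GD$, and a modulus $\alpha_f$ corresponds to $\alpha=\min\{1,\alpha_fD/G\}$.

The feedback of round $t$ consists of $q_t=g_t^+(x_t)$, a subgradient $a_t\in\partial f_t(x_t)$, and a vector $b_t$. Here $b_t\in\partial g_t(x_t)$ if $q_t>0$, and $b_t=0$ otherwise. Write $R_t(u)=\sum_{s\le t}[f_s(x_s)-f_s(u)]$. For every $u\in\mathcal X$,

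$$0\le q_t\le\langle b_t,x_t-u\rangle\le1,\qquad R_t(u)\ge-t.\tag{1}$$

We use the following classical result in Theorem 4.

**Lemma 1** (Vaidya 1996; see Bubeck 2015, Section 2.3). *Let $W\subset\mathbb R^d$ be a cube, let $\varphi$ be convex and Lipschitz on $W$, and let $\delta\in(0,1)$. There is a deterministic method that queries a value and a subgradient of $\varphi$ at $O(d\log(2d/\delta))$ points of $W$ and uses $\mathrm{poly}(d,\log(1/\delta))$ arithmetic operations. Its best query point $\hat w$ satisfies*
$$\varphi(\hat w)-\min_W\varphi\le\delta\,(\max_W\varphi-\min_W\varphi).$$

## 4 Main Results

We begin with the dimension-free guarantees, continue with the polylogarithmic ones, and end with the lower bounds. The proofs are in the appendices.

### 4.1 Algorithm with Dimension-Free Guarantees

Algorithm 1 takes one Frank-Wolfe step per round on a quadratic $F_t$ with Hessian $H_tI$. The line search and the quadratic terms centered at past decisions come from the strongly convex OFW of Wan and Zhang (2021) and from proximal regularization (McMahan 2017). The new ingredient is rule (2). The multiplier is cubic in the *current* violation, and each violation multiplies the curvature by at least $1+(q_t/3)^4$.

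> **Algorithm 1: OFW with Cubic Multipliers**
>
> **Input:** $H_0>0$ and $\alpha\in[0,1]$. Set $x_1=x_0$ and $F_0(x)=\frac{H_0}2\|x-x_0\|^2$.
>
> For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe $q_t,a_t,b_t$.
> 2. Set
> $$\lambda_t=H_{t-1}(q_t/3)^3,\qquad\rho_t=H_{t-1}(q_t/3)^4,\qquad H_t=H_{t-1}+\alpha+\rho_t.\tag{2}$$
> 3. Set $p_t=a_t+\lambda_tb_t$ and $F_t=F_{t-1}+\ell_t$, where
> $$\ell_t(x)=\langle p_t,x-x_t\rangle+\tfrac{\alpha+\rho_t}2\|x-x_t\|^2.$$
> 4. Call the LOO to get $v_t\in\arg\min_{x\in\mathcal K}\langle\nabla F_t(x_t),x\rangle$.
> 5. Let $x_{t+1}$ minimize $F_t$ on the segment $[x_t,v_t]$.

Step 5 has a closed form, so a round costs one LOO call and $O(d)$ arithmetic operations.

**General Convex Losses.** Here $H_0$ acts as a regret budget.

**Theorem 1.** *Let $\alpha=0$ and $T^{3/4}\le H_0\le T$. Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le\tfrac52H_0,\qquad\sum_{t=1}^Tq_t^4\le82\ln\frac{8T}{H_0},\qquad Q_T\le4\,T^{3/4}\Big(\ln\frac{8T}{H_0}\Big)^{1/4}.$$

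*In particular, $H_0=T^{3/4}$ gives $O(T^{3/4})$ regret and $O(T^{3/4}\log^{1/4}T)$ CCV.*

**Remark.** This improves the CCV in Theorem 1 of Wang, Wan, and Zhang (2025) by a factor of $\log^{3/4}T$, with the same order of regret and computation. The middle inequality also shows that only $O(\epsilon^{-4}\log T)$ rounds have violation above $\epsilon$.

**Strongly Convex Losses.** Only the inputs change.

**Theorem 2.** *Suppose the losses are $\alpha$-strongly convex with $\alpha\in(0,1]$, and let $H_0=\alpha$. Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le4\alpha^{-1/3}T^{2/3},\qquad Q_T\le16\alpha^{-1/3}T^{3/4}.$$

**Remark.** The previous CCV bound at this regret was $O(T^{5/6})$. With these inputs, the algorithm does not need to know $T$.

### 4.2 Algorithms with Polylogarithmic Violation

By (1), the quantity $z=\langle b_t,x_t-u\rangle$ lies in $[0,1]$ for every feasible $u$. We can therefore add $z^2/2$ to the linearized constraint and lose at most half of its effect. This supplies the curvature needed by an online Newton step (Hazan, Agarwal, and Kale 2007). Similar quadratic surrogates appear in van Erven and Koolen (2016), and Sakaue et al. (2025) exploit the same nonnegativity in online inverse optimization.

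The difficulty in COCO is that the losses have no such curvature and can keep pulling the decision toward infeasible points. We handle this with the multiplier update (4), which resembles a wealth process in coin betting (Orabona and Pál 2016). The multiplier gains from the violation $q_t$ and pays the stability cost $\omega_t$ of the Newton step. We state the method for a horizon $N$, since it will later run on blocks.

> **Algorithm 2: Newton Step with a Self-Financing Multiplier**
>
> **Input:** $N$, $H\in[2,2N]$ and $\alpha\in[0,1]$. Set $x_1=x_0$, $\lambda_1=\frac14$, $A_0=HI$ and $F_0(x)=\frac H2\|x-x_0\|^2$.
>
> For $t=1,\dots,N$:
>
> 1. Play $x_t$ and observe $q_t,a_t,b_t$.
> 2. Set $p_t=a_t+\lambda_tb_t$ and $F_t=F_{t-1}+\ell_t$, where
> $$\ell_t(x)=\langle p_t,x-x_t\rangle+\tfrac\alpha2\|x-x_t\|^2+\tfrac{\lambda_t}2\langle b_t,x-x_t\rangle^2.\tag{3}$$
> 3. Set $A_t=A_{t-1}+\alpha I+\lambda_tb_tb_t^\top$, $\ \omega_t=\lambda_tb_t^\top A_t^{-1}b_t$, and
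> $$\lambda_{t+1}=\lambda_t\big(1+\tfrac18q_t-\tfrac12\omega_t\big).\tag{4}$$
> 4. Find $x_{t+1}\in\mathcal K$ with $F_t(x_{t+1})\le\min_{\mathcal K}F_t+1/N$.

We take $H=2\sqrt N$ when $\alpha=0$, and $H=2$ when $\alpha>0$. Step 4 is an approximate projection onto $\mathcal K$ in the norm $\|\cdot\|_{A_t}$.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 with $N=T$ satisfies*

$$Q_T\le45\,d\ln(2T),\qquad\mathrm{Regret}_T\le\begin{cases}2+2\sqrt T&\text{for convex losses},\\[2pt]3+\frac2\alpha\ln(2T)&\text{for }\alpha\text{-strongly convex losses}.\end{cases}$$

**Remark.** The regret bound does not depend on $d$ and has the order that is optimal without constraints. In fixed dimension, regret therefore need not be traded polynomially against CCV. No Slater condition is required.

**Removing the Projection.** We implement Step 4 by applying Lemma 1 to a dual problem, in the spirit of the equivalence between optimization and separation (Grötschel, Lovász, and Schrijver 1988).

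**Lemma 2.** *Let $F$ be a quadratic with Hessian $A\succeq I$, and suppose $\|\nabla F\|\le L$ on $\mathcal K$, where $L\ge1$. For $\epsilon\in(0,1]$, a deterministic procedure finds a point $x$ with $F(x)\le\min_{\mathcal K}F+\epsilon$, using $O(d\log(2dL/\epsilon))$ LOO calls and $\mathrm{poly}(d,\log(L/\epsilon))$ arithmetic operations. The point $x$ is a convex combination of the replies.*

Let $n=O(d\log(dT))$ be the call bound of Lemma 2 for $L=8T^2$ and $\epsilon=1/T$. We spread these calls over a block of $n$ rounds, a standard device in projection-free learning (e.g., Garber and Kretzu 2020). The resulting delay is absorbed by alternating two copies of the learner, as in Weinberger and Ordentlich (2002).

> **Algorithm 3: Projection-Free Variant of Algorithm 2**
>
> Split the rounds into blocks of length $n$, the last of which may be shorter. Start two copies of Algorithm 2 with $N=\lceil T/(2n)\rceil$. One is active in odd blocks and the other in even blocks.
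>
> In each block:
>
> 1. Play the current decision of the active copy in every round.
> 2. Meanwhile, let the other copy carry out its pending Step 4, if any, by Lemma 2 with one LOO call per round.
> 3. At the end of the block, give the active copy the block averages of $q_t,a_t,b_t$, and let it perform Steps 2 and 3.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 3 is a one-call method that uses $\mathrm{poly}(d,\log T)$ arithmetic operations per round. It satisfies*

$$Q_T=O(d^2\log^2T),\qquad\mathrm{Regret}_T=\begin{cases}O(\sqrt{dT\log T})&\text{for convex losses},\\[2pt]O(\alpha^{-1}d\log^2T)&\text{for }\alpha\text{-strongly convex losses},\end{cases}$$

*with absolute implied constants.*

**Remark.** For convex losses, choosing between Algorithms 1 and 3 according to $d$ and $T$ gives $O(T^{3/4})$ regret and

$$Q_T=O\big(\min\{T^{3/4}\log^{1/4}T,\ d^2\log^2T\}\big).$$

Algorithm 3 has the same oracle budget as OFW, but needs more arithmetic between calls.

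### 4.3 Lower Bounds

**Theorem 5.** *Let $d\ge4T$ and $G=D=1$, and fix a one-call method.*

*(i) Suppose its regret is at most $R$ on every instance with linear losses and constraints that satisfies Assumptions 1–3, where $1\le R\le T/96$. Then on some such instance,*

$$Q_T\ge\frac1{84}\,T^{3/4}\Big\lfloor\log_2\frac T{48R}\Big\rfloor^{1/4}.$$

*(ii) Whatever its regret, there is an instance satisfying Assumptions 1–3, with $1$-strongly convex losses, on which $Q_T\ge T^{3/4}/15$.*

Here an instance includes the tie-breaking rule of the LOO.

**Remark.** Take $H_0=2R/5$ in Theorem 1. For every regret budget $\frac52T^{3/4}\le R\le T/96$, the optimal dimension-free CCV of one-call methods is then

$$\Theta\big(T^{3/4}\log^{1/4}(T/R)\big).$$

The factor $\log^{1/4}T$ thus remains necessary even if regret $T^{0.99}$ is allowed. Part (ii) shows that the CCV in Theorem 2 has the optimal order in $T$.

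## 5 Conclusion and Future Work

In fixed dimension, one linear optimization per round suffices for nearly $\sqrt T$ regret and polylogarithmic CCV. Without dependence on the dimension, the optimal CCV of deterministic methods at regret $O(T^{3/4})$ is $\Theta(T^{3/4}\log^{1/4}T)$, and strong convexity removes the logarithm.

We do not know the optimal dependence on $d$ in Theorems 3 and 4, or whether Theorem 5 extends to randomized methods. Bandit feedback and an empirical evaluation are also left open.

## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 1

The following lemma, proved in Appendix B, measures the cost of taking only one Frank-Wolfe step per round.

**Lemma 3.** *For every $t\le T$, Algorithm 1 satisfies*
$$-\min_{\mathcal K}F_t\le\frac32\sum_{s=1}^t\|p_s\|^{4/3}H_s^{-1/3}.$$

We first derive an inequality that holds for any modulus $\alpha\in[0,1]$. Fix $u\in\mathcal X$. By Definition 1, inequality (1), and the identity $\lambda_sq_s=3\rho_s$,

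$$\ell_s(u)\le f_s(u)-f_s(x_s)-\lambda_sq_s+\tfrac12\rho_s=f_s(u)-f_s(x_s)-\tfrac52\rho_s.$$

Summing over $s\le t$ and using $F_0(u)\le H_0/2$ gives

$$R_t(u)+\frac52\sum_{s\le t}\rho_s\le\frac{H_0}2-\min_{\mathcal K}F_t.$$

Next, $\|p_s\|^{4/3}\le(1+\lambda_s)^{4/3}\le2^{1/3}(1+\lambda_s^{4/3})$ and $\frac32\cdot2^{1/3}<2$. Since $H_s\ge H_{s-1}$, rule (2) gives $\lambda_s^{4/3}H_s^{-1/3}\le\rho_s$. Lemma 3 therefore yields

$$-\min_{\mathcal K}F_t\le2\sum_{s\le t}\big(H_s^{-1/3}+\rho_s\big).$$

Combining the last two displays, for all $t\le T$,

$$R_t(u)+\frac12\sum_{s\le t}\rho_s\le\frac{H_0}2+2\sum_{s\le t}H_s^{-1/3}.\tag{5}$$

Now let $\alpha=0$ and $t=T$. As $H_0\ge T^{3/4}$, the right side of (5) is at most $H_0/2+2TH_0^{-1/3}\le\frac52H_0$. This proves the regret bound.

Since $R_T(u)\ge-T$, inequality (5) also gives $\sum_s\rho_s\le5H_0+2T$. Hence

$$H_0\prod_{t=1}^T\Big(1+\frac{q_t^4}{81}\Big)=H_T=H_0+\sum_{t=1}^T\rho_t\le8T.$$

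Because $\ln(1+y)\ge y/(1+y)$ and $q_t\le1$, we have $\ln(1+q_t^4/81)\ge q_t^4/82$. Taking logarithms gives $\sum_tq_t^4\le82\ln(8T/H_0)$. The CCV bound follows from Hölder's inequality, $Q_T\le T^{3/4}(\sum_tq_t^4)^{1/4}$. ∎

### A.2 Proof of Theorem 2

With $H_0=\alpha$, we have $H_s\ge H_{s-1}\ge\alpha s$. The right side of (5) is thus at most

$$\frac\alpha2+3\alpha^{-1/3}t^{2/3}\le\frac72\alpha^{-1/3}t^{2/3}.$$

Taking $t=T$ proves the regret bound.

For the CCV, substitute $R_t(u)\ge-t$ and $\rho_s\ge\alpha sq_s^4/81$ into (5). For every $t\le T$,

$$\frac\alpha{81}\sum_{s\le t}sq_s^4\le7\alpha^{-1/3}t^{2/3}+2t\le9\alpha^{-1/3}t.$$

For each integer $j\ge0$ with $2^j\le T$, let $I_j=\{s\le T:2^j\le s<2^{j+1}\}$. Taking $t=\max I_j$ gives $\sum_{s\in I_j}q_s^4\le1458\,\alpha^{-4/3}$. By Hölder's inequality on each $I_j$,

$$Q_T\le1458^{1/4}\alpha^{-1/3}\sum_{j:\,2^j\le T}2^{3j/4}\le\frac{1458^{1/4}}{1-2^{-3/4}}\,\alpha^{-1/3}T^{3/4}\le16\,\alpha^{-1/3}T^{3/4}.\qquad∎$$

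### A.3 Proof of Theorem 3

We prove the bounds for every prefix $t\le N$, as Theorem 4 will need. The next lemma, proved in Appendix B, collects the estimates for the Newton step.

**Lemma 4.** *In Algorithm 2, $\lambda_t>0$ and $0\le\omega_t<1$ for all $t$. Moreover, for every $t\le N$,*

$$-\min_{\mathcal K}F_t\le1+\sum_{s\le t}\Big(\frac2{H+\alpha s}+2\lambda_s\omega_s\Big),\tag{6}$$

$$\sum_{s\le t}\omega_s\le d\ln\Big(1+\frac1H\sum_{s\le t}\lambda_s\Big).\tag{7}$$

Fix $u\in\mathcal X$ and let $z_s=\langle b_s,x_s-u\rangle$. By (1), $z_s\in[q_s,1]$, so $z_s-z_s^2/2\ge q_s/2$. Then (3) and Definition 1 give

$$\ell_s(u)\le f_s(u)-f_s(x_s)-\tfrac12\lambda_sq_s.$$

Sum over $s\le t$, and apply $F_0(u)\le H/2$ and (6):

$$R_t(u)+\sum_{s\le t}\lambda_s\Big(\frac{q_s}2-2\omega_s\Big)\le1+\frac H2+\sum_{s\le t}\frac2{H+\alpha s}.$$

By (4), the sum on the left telescopes to $4\lambda_{t+1}-4\lambda_1=4\lambda_{t+1}-1$. Therefore

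$$R_t(u)+4\lambda_{t+1}\le2+\frac H2+\sum_{s\le t}\frac2{H+\alpha s}.\tag{8}$$

**Regret.** Since $\lambda_{t+1}>0$, inequality (8) implies

$$R_t(u)\le\begin{cases}2+2\sqrt N&\text{if }\alpha=0,\ H=2\sqrt N,\\[2pt]3+\frac2\alpha\ln(2N)&\text{if }\alpha>0,\ H=2.\end{cases}\tag{9}$$

The second case uses $\sum_{s\le N}(2+\alpha s)^{-1}\le\alpha^{-1}\ln(1+\alpha N/2)$.

**CCV.** As $2\le H\le2N$, the right side of (8) is at most $4N$. Together with $R_t(u)\ge-N$, this gives

$$\lambda_{t+1}\le2N,\tag{10}$$

and the same bound holds for $\lambda_1$. Hence (7) yields $\sum_{s\le t}\omega_s\le d\ln(1+N^2)$.

For $q,\omega\in[0,1]$,

$$\ln\Big(1+\frac q8-\frac\omega2\Big)\ge\ln\Big(1+\frac q8\Big)+\ln\Big(1-\frac\omega2\Big)\ge\frac q9-\omega.$$

Applying this to each factor in (4),

$$\ln(8N)\ge\ln\frac{\lambda_{t+1}}{\lambda_1}\ge\frac19\sum_{s\le t}q_s-d\ln(1+N^2).$$

Since $\ln(8N)\le3\ln(2N)$ and $\ln(1+N^2)\le2\ln(2N)$, we conclude that

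$$\sum_{s\le t}q_s\le45\,d\ln(2N).\tag{11}$$

Taking $t=N=T$ in (9) and (11) proves the theorem. ∎

### A.4 Proof of Theorem 4

For a complete block $B$, define

$$\bar f=\frac1n\sum_{t\in B}f_t,\qquad\bar g=\frac1n\sum_{t\in B}g_t^+.$$

Both functions are convex and $1$-Lipschitz. The function $\bar f$ inherits the modulus $\alpha$, and $\bar g$ vanishes on $\mathcal X$. The decision is constant on $B$, so the averaged feedback consists of the value of $\bar g$ and subgradients of $\bar f$ and $\bar g$ at that decision. If the average of the $q_t$ is zero, so is the average of the $b_t$. Each copy therefore faces a valid instance with at most $N\le T$ rounds.

We next check that $n$ calls suffice for Step 4. Suppose the first $t$ decisions of a copy have the required accuracy. Then (10) bounds all multipliers appearing in $F_t$, so for $x\in\mathcal K$,

$$\|\nabla F_t(x)\|\le H+\sum_{s\le t}(1+\alpha+2\lambda_s)\le2N+N(2+4N)\le8T^2.$$

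Also $A_t\succeq I$. By Lemma 2, the copy finds its next decision with accuracy $1/T\le1/N$ during the block in which it is inactive. By induction, both copies run correctly. Lemma 2 also gives the arithmetic bound and shows that Algorithm 3 is a one-call method.

Assume $n\le T$, so that $N\le T/n$. A complete block contributes $n$ times the regret and violation of the corresponding round of its copy. An incomplete block contributes at most $n$ to either metric. By (11),

$$Q_T\le90\,nd\ln(2T)+n.$$

By (9), the regret for convex losses is at most

$$2n(2+2\sqrt N)+n\le9\sqrt{nT},$$

and for strongly convex losses it is at most $n(7+\frac4\alpha\ln(2T))$. These three bounds also hold when $n>T$, because both metrics are always at most $T$.

Finally, if $d\le T$ then $n=O(d\log T)$, which gives the stated rates. If $d>T$, the stated rates follow from the trivial bound $T$. ∎

### A.5 Proof of Theorem 5

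Within a phase, we hide a feasible point at the end of a path of vertices by means of a resisting oracle, as M. Sinha (2026) does for regret. The additional idea is to use the regret guarantee to force the learner onto logarithmically many such paths.

**Construction for (i).** Set

$$P=\Big\lfloor\log_2\frac T{48R}\Big\rfloor,\qquad m=\big\lfloor\sqrt{T/P}\big\rfloor,\qquad\epsilon=(3m)^{-1/2}.$$

Then $1\le P\le T$ and $T/4\le Pm^2\le T$. Index the first $Pm^2$ rounds lexicographically by $(k,l,i)\in[P]\times[m]\times[m]$, and call $k$ the phase. In all later rounds, let $f_t=g_t=0$. We may assume that the method queries before every decision, since it can ignore a reply.

Call a unit vector *fresh* if it is orthogonal to all queries issued so far and to all fresh vectors chosen earlier. There will be at most $T$ queries and $3T$ fresh vectors, so $d\ge4T$ leaves enough room.

We maintain an ordered list of points, initially containing only $x_0=0$. In round $t=(k,l,i)$, after receiving the query, we proceed as follows.

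1. If $l=i=1$, choose a fresh $e_k$. If $i=1$, choose a fresh $e_{k,l}$. In every round, choose a fresh $h_{k,l,i}$.
2. Append to the list the point
$$z_t=\frac13\Big(e_k+\frac1{\sqrt m}\sum_{j\le l}e_{k,j}+h_{k,l,i}\Big).$$
Reply with the first point of the list that minimizes the query over the list.
3. After the method plays $x_t$, reveal the constraint
$$g_t(x)=\epsilon\Big\langle e_k-\sqrt m\,e_{k,l}+\sum_{j\le i}h_{k,l,j},\ x\Big\rangle.$$
If $\langle e_k,x_t\rangle<1/6$, call $t$ a *reward round* and reveal $f_t(x)=-\langle e_k,x\rangle$. Otherwise reveal $f_t=0$.
4. If $l=i=m$, append the point
$$u_k=\frac13\Big(e_k+\frac1{\sqrt m}\sum_{j\le m}e_{k,j}\Big).$$

Let $\mathcal K$ be the convex hull of the final list, and let its LOO return the first minimizer in that list.

**Validity.** Listed points have squared norm at most $1/3$ and nonnegative pairwise inner products. The diameter of $\mathcal K$ is therefore at most $\sqrt{2/3}$. The losses are $1$-Lipschitz, and $\|\nabla g_t\|^2=\epsilon^2(1+m+i)\le1$. Direct substitution gives $g_t(u_{k'})=0$ for all $t$ and $k'$, so every $u_{k'}$ belongs to $\mathcal X$.

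Consider the query of a round $t$ in phase $k$. Any point appended later in phase $k$, including $u_k$, differs from $z_t$ only by fresh vectors chosen after this query. It therefore has the same query value as $z_t$. Any point of a later phase has query value $0$, as does $x_0$. Hence the LOO of $\mathcal K$ returns exactly the reply given in Step 2. Since the method is deterministic, running it on this fixed instance reproduces the interaction above.

**Violation outside reward rounds.** At the time of decision $x_t$, every listed point $z$ of the current phase $k$ satisfies $g_t(z)=\epsilon/3$ and $\langle e_k,z\rangle=1/3$. For every other listed point, both quantities are zero. As $x_t$ is a convex combination of these points,

$$g_t(x_t)=\epsilon\langle e_k,x_t\rangle.\tag{12}$$

Thus each of the first $Pm^2$ rounds is either a reward round or has violation at least $\epsilon/6$.

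**Counting reward rounds.** Let $S_k$ be the number of reward rounds in phases $1,\dots,k$, with $S_0=0$. Modify the instance by replacing all functions after phase $k$ with zero. The method behaves identically through phase $k$, and its total loss is at least $-S_k/6$. The feasible point $u_k$ has total loss $-(S_k-S_{k-1})/3$. The regret guarantee on the modified instance gives

$$\frac{S_k-S_{k-1}}3-\frac{S_k}6\le R,\qquad\text{that is,}\qquad S_k\le2S_{k-1}+6R.$$

Consequently $S_P\le6R\cdot2^P\le T/8$. On the unmodified instance,

$$Q_T\ge\frac\epsilon6(Pm^2-S_P)\ge\frac{\epsilon T}{48}\ge\frac{T^{3/4}P^{1/4}}{48\sqrt3}.$$

Since $48\sqrt3<84$, this proves (i).

**Proof of (ii).** Use a single phase with $m=\lfloor\sqrt T\rfloor$ and $\epsilon=(3m)^{-1/2}$. Delete $e_1$ from the definitions of $z_t$ and $u_1$. Let $f_t(x)=\frac12\|x\|^2$ in all $T$ rounds. For $t=(1,l,i)$, let

$$g_t(x)=\frac\epsilon3+\epsilon\Big\langle-\sqrt m\,e_{1,l}+\sum_{j\le i}h_{1,l,j},\ x\Big\rangle,$$

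and let $g_t=0$ afterwards. The validity argument is unchanged, and $g_t(u_1)=0$. Now $g_t$ equals $\epsilon/3$ at every point listed before decision $x_t$, including the origin. Since $m\ge\sqrt T/2$,

$$Q_T\ge\frac{\epsilon m^2}3=\frac{m^{3/2}}{3\sqrt3}>\frac{T^{3/4}}{15}.\qquad∎$$

**Remark.** Wang, Wan, and Zhang (2025) also assume that $\mathcal K$ contains a ball around the origin. Theorem 5 remains true under this assumption. Add a ball of small radius $r$ to $\mathcal K$, and shift the reply to each nonzero query $w$ by $-rw/\|w\|$. Then (12) and its counterpart in (ii) hold up to an error of $2r$, and the counting argument is unchanged. For sufficiently small $r$, the slack in the constants absorbs the total error $2rT$.

## Appendix B: Supporting Lemmas

### B.1 Proof of Lemma 2

Translate so that $x_0=0$. Then $\mathcal K$ lies in the unit ball. Let $F^*(w)=\max_{x\in\mathbb R^d}\{\langle w,x\rangle-F(x)\}$, which is an explicit quadratic with $\nabla F^*(w)=A^{-1}(w-\nabla F(0))$. Let $W=[-L,L]^d$. For a nonempty compact convex set $\mathcal C\subseteq\mathcal K$, define the convex function

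$$\varphi_{\mathcal C}(w)=F^*(w)-\min_{x\in\mathcal C}\langle w,x\rangle.$$

For all $x\in\mathcal C$ and all $w$, we have $F(x)\ge\langle w,x\rangle-F^*(w)\ge-\varphi_{\mathcal C}(w)$. Both inequalities are equalities when $x$ minimizes $F$ on $\mathcal C$ and $w=\nabla F(x)$, and this $w$ lies in $W$. Hence

$$\min_{\mathcal C}F=-\min_W\varphi_{\mathcal C}.\tag{13}$$

If $v$ minimizes $\langle w,\cdot\rangle$ on $\mathcal C$, then $\nabla F^*(w)-v$ is a subgradient of $\varphi_{\mathcal C}$ at $w$. For $w\in W$, its norm is at most $\sqrt dL+L+1\le3\sqrt dL$. Thus $\varphi_{\mathcal C}$ varies by at most $6dL^2$ on $W$.

Apply Lemma 1 to $\varphi_{\mathcal K}$ with $\delta=\epsilon/(12dL^2)$. Each query costs one LOO call. Let $\hat w$ be the best query point, and let $\mathcal C$ be the convex hull of all replies.

At every query point, the reply also minimizes the query over $\mathcal C$. The reported value and subgradient are therefore valid for $\varphi_{\mathcal C}$ as well. So the same execution is a run of the method on $\varphi_{\mathcal C}$, and Lemma 1 gives $\varphi_{\mathcal C}(\hat w)\le\min_W\varphi_{\mathcal C}+\epsilon/2$. Using (13) for $\mathcal C$ and for $\mathcal K$,

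$$\min_{\mathcal C}F\le-\varphi_{\mathcal C}(\hat w)+\frac\epsilon2=-\varphi_{\mathcal K}(\hat w)+\frac\epsilon2\le\min_{\mathcal K}F+\frac\epsilon2.$$

It remains to minimize $F$ over $\mathcal C$ to accuracy $\epsilon/2$. This is an explicit convex quadratic program over a simplex with $O(d\log(2dL/\epsilon))$ coordinates. It requires no access to $\mathcal K$, and the ellipsoid method solves it within the stated arithmetic bound. ∎

### B.2 Proof of Lemma 3

Let $y_s$ minimize $F_s$ on $\mathcal K$, and put $m_s=F_s(y_s)$. For $s\ge1$, let $r_s=\|x_s-y_s\|\le1$. We have $m_0=0$ and

$$m_s=F_{s-1}(y_s)+\ell_s(y_s)\ge m_{s-1}-\|p_s\|r_s.$$

Therefore

$$-m_t\le\sum_{s\le t}\|p_s\|r_s.\tag{14}$$

The Hessian of $F_s$ is $H_sI$, so $\nabla F_s(x_s)=\nabla F_s(y_s)+H_s(x_s-y_s)$. Optimality of $y_s$ gives $\langle\nabla F_s(y_s),x_s-y_s\rangle\ge0$. By the choice of $v_s$,

$$\langle\nabla F_s(x_s),x_s-v_s\rangle\ge\langle\nabla F_s(x_s),x_s-y_s\rangle\ge H_sr_s^2.$$

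The line search does at least as well as the step size $r_s^2\in[0,1]$. Since $\|v_s-x_s\|\le1$ and $\ell_s(x_s)=0$,

$$F_s(x_{s+1})\le F_s(x_s)-H_sr_s^4+\tfrac12H_sr_s^4=F_{s-1}(x_s)-\tfrac12H_sr_s^4.$$

Telescoping from $F_0(x_1)=0$ gives

$$m_t\le F_t(x_{t+1})\le-\frac12\sum_{s\le t}H_sr_s^4.\tag{15}$$

Adding (15) to twice (14),

$$-m_t\le\sum_{s\le t}\Big(2\|p_s\|r_s-\tfrac12H_sr_s^4\Big).$$

Over $r_s\ge0$, each summand is largest at $r_s=(\|p_s\|/H_s)^{1/3}$, where it equals $\frac32\|p_s\|^{4/3}H_s^{-1/3}$. ∎

### B.3 Proof of Lemma 4

Let $M_t=HI+\sum_{s\le t}\lambda_sb_sb_s^\top$, and suppose $\lambda_1,\dots,\lambda_t>0$. Then $A_t\succeq M_t\succeq M_{t-1}\succ0$. By the matrix determinant lemma,

$$0\le\omega_t\le\lambda_tb_t^\top M_t^{-1}b_t=1-\frac{\det M_{t-1}}{\det M_t}<1.$$

Rule (4) then gives $\lambda_{t+1}>0$, and the first claim follows by induction.

Since $1-1/y\le\ln y$, the same display gives $\omega_t\le\ln(\det M_t/\det M_{t-1})$. Telescoping and using $M_t\preceq(H+\sum_{s\le t}\lambda_s)I$ proves (7).

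For (6), let $m_s=\min_{\mathcal K}F_s$, so that $m_0=0$. The Hessian of $F_s$ is $A_s$. For any $x\in\mathcal K$, the midpoint of $x$ and $x_s$ lies in $\mathcal K$, so

$$m_{s-1}\le F_{s-1}\Big(\frac{x+x_s}2\Big)=\frac{F_{s-1}(x)+F_{s-1}(x_s)}2-\frac18\|x-x_s\|^2_{A_{s-1}}.$$

Because $F_{s-1}(x_s)\le m_{s-1}+1/N$, this implies

$$F_{s-1}(x)\ge m_{s-1}-\frac1N+\frac14\|x-x_s\|^2_{A_{s-1}}.$$

Now add $\ell_s(x)=\langle p_s,x-x_s\rangle+\frac12\|x-x_s\|^2_{A_s-A_{s-1}}$ and complete the square:

$$F_s(x)\ge m_{s-1}-\frac1N+\langle p_s,x-x_s\rangle+\frac14\|x-x_s\|^2_{A_s}\ge m_{s-1}-\frac1N-\|p_s\|^2_{A_s^{-1}}.$$

Finally, $A_s\succeq(H+\alpha s)I$ gives

$$\|p_s\|^2_{A_s^{-1}}\le2\|a_s\|^2_{A_s^{-1}}+2\lambda_s^2\|b_s\|^2_{A_s^{-1}}\le\frac2{H+\alpha s}+2\lambda_s\omega_s.$$

Minimizing over $x\in\mathcal K$ and summing over $s\le t\le N$ proves (6). ∎
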